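# The Oracle Complexity of Concave Set Equilibrium Problems: The Exponent 3/2 in the Plane

Claude

*Autonomous unpublished manuscript*

We ask how many queries are needed to find an $\varepsilon$-solution of a solvable set equilibrium problem on a convex body in $\mathbb R^n$, when the data are concave and Lipschitz in the first variable. A query returns either the best responses to a point or the constraint attached to a point. All these problems are well-posed, and for one criterion $O(\log(1/\varepsilon))$ queries suffice. For $n=2$ and two or more criteria, we prove that the answer is $\varepsilon^{-3/2+o(1)}$, for every closed convex pointed ordering cone with nonempty interior. For $n\ge3$ and at least $n$ criteria, it lies between $\varepsilon^{-(n-2^{1-n})+o(1)}$ and $O(\varepsilon^{-n})$. The planar upper bound comes from an incidence theorem for rays.

## 1. Introduction and Preliminaries

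Let $K\subset\mathbb R^n$ be compact and convex with nonempty interior. Let $Y$ be a Hausdorff topological vector space, whose dimension $m\in\{1,2,\dots,\infty\}$ is called the number of criteria. Fix a closed convex pointed cone $C\subset Y$ and a point $e\in\operatorname{int}C$. Given $f:K\times K\rightrightarrows Y$ with $f(x,x)=\{0\}$, the set equilibrium problem asks for $\bar x\in K$ with

$$f(\bar x,y)\cap(-\operatorname{int}C)=\emptyset\quad\forall y\in K.\tag{1}$$

Its solution set is written $\Omega$. This is the problem (GSEP) of Lin [1] without the auxiliary parameter.

Well-posedness guarantees that approximate solutions approach $\Omega$. Lin [1], extending Bianchi, Kassay, and Pini [2], proved criteria for the two notions that originate in [3, 4]. His criteria assume a finite dimensional decision space and concavity of $f$ in its first variable, with no convexity in the second. They leave open the question that motivates the subject: how can the approximate solutions be produced, and at what cost?

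For one criterion, concavity gives a convex program, whose complexity is classical [5]. Efficient methods are also known for scalar variational inequalities under monotonicity or a Minty condition; see, for example, [6, 7]. For concave problems with several criteria, we know of no earlier bound other than exhaustive search. We determine the exact exponent in the plane and give lower and upper bounds in every dimension.

We use the Gerstewitz scalarization [8] in the form

$$\gamma(v)=\sup\{t\in\mathbb R: v+te\in-C\}.$$

It is continuous, positively homogeneous and nonincreasing in the order of $C$, and $\gamma(v-te)=\gamma(v)+t$. Also, $\gamma(v)>0$ exactly when $v\in-\operatorname{int}C$, and $\gamma(v)\ge0$ exactly when $v\in-C$.

**Definition 1.** The class $\mathcal C$ consists of the upper semicontinuous mappings $f$ with nonempty compact values such that $f(x,x)=\{0\}$, $\Omega\ne\emptyset$, and

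$$f(tx+(1-t)x',y)\subset tf(x,y)+(1-t)f(x',y)+C,\tag{2}$$

$$f(x,y)\subset f(x',y)-|x-x'|e+C\tag{3}$$

for all $x,x',y\in K$ and $t\in[0,1]$. We put

$$d(x,y)=\max\gamma(f(x,y)),\qquad G(x)=\max_{y\in K}d(x,y).$$

A point $y$ with $d(x,y)=G(x)$ is a *best response* to $x$. A point $x$ with $G(x)\le\varepsilon$ is an *$\varepsilon$-solution*.

For single-valued $f$, (2) is ordinary $C$-concavity and coincides with the concavity assumed in [1]. For set-valued $f$ the two differ: (2) controls the smallest elements of $f(x,y)$, which are the ones that matter in (1).

Recall from [1] the minimizing mapping $\Phi(x)=\operatorname{Min}_w f(x,K)$, where $\operatorname{Min}_w$ denotes the weakly minimal points. It contains every maximizer of $\gamma$ on $f(x,K)$. For $c\in C$, let $\Omega(c)=\{x:\Phi(x)\cap(C-c)\ne\emptyset\}$. A solvable problem is *B-well-posed* if $\Omega(c)$ enters every uniform neighborhood of $\Omega$ as $c\to0$. It is *M-well-posed* if $\operatorname{dist}(x_j,\Omega)\to0$ whenever $\Phi(x_j)$ eventually meets each neighborhood of $0$.

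**Lemma 2.** *Let $f\in\mathcal C$.*

*(i) The functions $d(\cdot,y)$ and $G$ are $1$-Lipschitz, $G\ge0$, and $\Omega=\{G=0\}$.*

*(ii) Every point of $\Omega(\varepsilon e)$ is an $\varepsilon$-solution.*

*(iii) The problem is B-well-posed and M-well-posed.*

*Proof.* (i) This follows from (3), $f(x,x)=\{0\}$, and the properties of $\gamma$.

(ii) Let $u\in\Phi(x)\cap(C-\varepsilon e)$. Any $v$ with $\gamma(v)>\varepsilon$ lies in $-\varepsilon e-\operatorname{int}C\subset u-\operatorname{int}C$, so $v\notin f(x,K)$.

(iii) By (i) and compactness, $\{G\le\varepsilon\}$ enters every neighborhood of $\Omega$ as $\varepsilon\to0$. By (ii), this set contains $\Omega(c)$ for $c\in C\cap(\varepsilon e-\operatorname{int}C)$. It also contains every $x$ for which $\Phi(x)$ meets $\operatorname{int}C-\varepsilon e$. □

**Definition 3.** A *gap query* at $x\in K$ returns $G(x)$, all best responses $y$ to $x$, and the whole mappings $f(\cdot,y)$ for these $y$. A *data query* at $y\in K$ returns $f(\cdot,y)$. Let $N(\varepsilon)$ be the least $T$ such that some randomized method, making at most $T$ queries, outputs an $\varepsilon$-solution with probability at least $1/2$ for every $f\in\mathcal C$.

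As usual [5], only queries are counted. Our main result, Corollary 13, is that

$$N(\varepsilon)=\varepsilon^{-3/2+o(1)}\qquad\text{if } n=2 \text{ and } m\ge2.\tag{4}$$

The exponent comes from the minimal distance problem of incidence geometry. Cohen, Pohoata, and Zakharov [9] proved that among $\delta^{-3/2-\eta}$ points of the unit square, each carrying a line, some point is within $\delta$ of the line of another, if $\delta$ is small. Concavity supplies only rays, so we need the stronger Theorem 11. Its proof takes from [9] the phase space cells, the uniformization, the initial estimate from stable direction sets, and the high-low inequality (see also [10]). We add the one-sided truncation and a short random walk argument for choosing the scale.

For the lower bound we use Behrend's spheres [11] and traces in totally real fields. Pohoata [12] used such traces to show that the exponent of [9] is sharp, following the arithmetic constructions of [13]. We also recall an announcement of a related construction, with exponent $n-2^{1-n}$, for Nikodym sets over prime fields. We therefore claim no novelty for the arithmetic mechanism of Lemma 6. The preprints [12, 13] are quoted from memory, and no result of [9–13] is used without proof.

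## 2. Lower Bounds and Upper Bounds

We begin with the information that concavity extracts from one response.

**Proposition 4.** *Let $f\in\mathcal C$ and $d(x,y)>\varepsilon$. Then $\operatorname{dist}(x,[y,z])>\varepsilon$ for every $z\in\Omega$.*

*Proof.* By (2) and $f(y,y)=\{0\}$, we have $d(tz+(1-t)y,y)\le t\,d(z,y)\le0$ for $t\in[0,1]$. Now apply Lemma 2(i). □

*Example 5.* (i) Always $N(\varepsilon)=O(\varepsilon^{-n})$. (ii) If $m=1$ or $n=1$, then $N(\varepsilon)=O(\log(1/\varepsilon))$.

*Solution.* (i) Query an $\varepsilon$-net of $K$. (ii) If $m=1$, then $G$ is convex and a gap query gives a value and a subgradient, so the center of gravity method applies [5]. If $n=1$, Proposition 4 places $\Omega$ on the same side of $x$ as $y$, so bisection applies.

The hard problems will be built on the next lemma. In it and in Theorem 7, constants may depend on $n,\eta,K,Y,C,e$, but not on $\delta$ or $\varepsilon$.

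**Lemma 6.** *Let $1\le k<n$, $q=n-k$, $\alpha=n-q2^{-k}$, and $\eta>0$. Write $x=(x',x'')\in\mathbb R^q\times\mathbb R^k$. For every small $\delta>0$ there is a finite product set $S=S_1\times\dots\times S_n$ in the ball $\{|x|\le1/2\}$, with $|S|\ge c\delta^{-\alpha+\eta}$, and there are uniformly bounded $k\times q$ matrices $A_\sigma$, depending only on $\sigma'$, such that*

$$|\tau''-\sigma''-A_\sigma(\tau'-\sigma')|\ge\delta\quad\text{for all distinct }\sigma,\tau\in S.\tag{5}$$

*If $k=1$, then $A_\sigma$ is a constant multiple of the row vector $\sigma'$.*

*Proof.* Let $\mathcal O\subset\mathbb R$ be the ring of integers of a totally real field of large degree $\ell$, and put $\|u\|^2=\operatorname{Tr}(u^2)$. Every conjugate of $u$ has modulus at most $\|u\|$. The product of the conjugates is an integer, so

$$|u|\ge\|u\|^{1-\ell}\quad\text{for }u\in\mathcal O\setminus\{0\}.\tag{6}$$

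Fix an integral basis, and let $\mathcal O(M)$ consist of the elements with coordinates in $\{0,\dots,M-1\}$. For an integer $H\ge2$, put

$$Q=H^{2^k},\qquad H_j=H^{2^{j-1}},\qquad M_j=H_{j+1}\cdots H_k,\qquad M_k=1.$$

Then $H_jM_{j-1}=Q$ for $1\le j\le k$. Each $a\in\mathcal O(M_0)$ has a unique expansion $a=\sum_{j=1}^kM_jb_j(a)$ with $b_j(a)\in\mathcal O(H_j)$.

By the pigeonhole principle, $\operatorname{Tr}(a^2)$ is constant on a set $\mathcal A\subset\mathcal O(M_0)$ of size at least $cM_0^{\ell-2}$. Likewise, $\operatorname{Tr}h$ is constant on a set $\mathcal B\subset\mathcal O(Q)$ of size at least $cQ^{\ell-1}$.

Take distinct $(a,h),(\tilde a,\tilde h)\in\mathcal A^q\times\mathcal B^k$. Put $v=\tilde a-a$, $\|v\|^2=\sum_i\|v_i\|^2$, and

$$u_j=\tilde h_j-h_j-\sum_{i=1}^q b_j(a_i)v_i .$$

Since $\|\tilde a_i\|=\|a_i\|$, we have $\|v\|^2=-2\sum_i\operatorname{Tr}(a_iv_i)$. Suppose that $u_l=0$ for all $l<j$. Taking traces gives $\sum_i\operatorname{Tr}(b_l(a_i)v_i)=0$ for these $l$, and hence

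$$\|v\|^2=-2\sum_i\operatorname{Tr}\Big(v_i\sum_{l\ge j}M_lb_l(a_i)\Big).\tag{7}$$

If all the $u_l$ vanished, (7) with $j=k+1$ would give $v=0$, and then $\tilde h=h$. So there is a first $j$ with $u_j\ne0$. The inner sum in (7) belongs to $\mathcal O(M_{j-1})$, so $\|v\|=O(M_{j-1})$. Therefore $\|u_j\|=O(Q+H_jM_{j-1})=O(Q)$, and (6) gives $|u_j|\ge cQ^{1-\ell}$.

For a small constant $\kappa>0$, let $S$ consist of the points

$$\sigma=\frac{\kappa}{M_0}\Big(a_1,\dots,a_q,\frac{h_1}{H_1},\dots,\frac{h_k}{H_k}\Big),\qquad\text{with }(A_\sigma)_{ji}=\frac{b_j(a_i)}{H_j}.$$

The $j$th coordinate of the vector in (5) is $\kappa u_j/(M_0H_j)$. Since $Q\le M_0H_j\le Q^2$, the set $S$ lies in the required ball, and the left side of (5) is at least $cQ^{-\ell-1}$. Take the largest $H$ for which this bound is at least $\delta$. Then

$$|S|\ge c'Q^{\alpha(\ell-2)}\ge c''\delta^{-\alpha(\ell-2)/(\ell+1)},$$

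which suffices for large $\ell$. If $k=1$, then $b_1(a)=a$ and $M_0=H_1$, so $A_\sigma=\sigma'/\kappa$. □

We can now state the lower bound.

**Theorem 7.** *Let $n,m\ge2$, $k=\min\{m,n\}-1$, and $\alpha=n-(n-k)2^{-k}$. For every $\eta>0$ and all small $\varepsilon>0$,*

$$N(\varepsilon)\ge c\,\varepsilon^{-\alpha+\eta}.\tag{8}$$

*Moreover:*

*(i) The bound holds already for the problems in $\mathcal C$ of the form $f(x,y)=U(y)(y-x)$, where the linear operator $U(y)$ is continuous in $y$ and has range in a fixed subspace of dimension $k+1$. If $k=1$, then $U$ can be taken Lipschitz with a constant independent of $\varepsilon$.*

*(ii) For methods using only gap queries, these problems can also be required to have a unique solution and to satisfy all hypotheses of [1, Theorem 10].*

*Proof.* Translating and dilating $K$, or multiplying $f$ by a positive constant, affects only the constants. We may therefore assume that $K$ contains a sufficiently large ball about $0$. We also need (3) only up to a constant factor. Put $\Delta=\operatorname{diam}K$.

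Choose a subspace $Y_0\ni e$ of dimension $k+1$. Some linear functional on $Y_0$ is strictly positive on $(C\cap Y_0)\setminus\{0\}$. Identify its kernel $W$ with $\mathbb R^k$, with a scaling such that

$$-c_0|v|\le\gamma(v)\le-|v|\quad\text{for }v\in W.\tag{9}$$

Fix a unit vector $w\in W$, and take $S$ and $A_\sigma$ from Lemma 6.

*Step 1. A problem without approximate solutions.* Let $e_1$ be the first unit vector of $\mathbb R^q$, and put

$$y_\sigma=\sigma+(2n+6)(e_1,A_\sigma e_1).$$

These points are distinct. Choose a uniformly bounded $\Lambda$-Lipschitz matrix function $A$ on $K$, with $\Lambda\ge1$ and $A(y_\sigma)=A_\sigma$. For $k=1$ we take $A$ affine, with $\Lambda$ independent of $\delta$. Put $E(y)v=v''-A(y)v'\in W$, so that $E(y_\sigma)(y_\sigma-\sigma)=0$.

Let $X_\sigma$ be the closed ball of radius $c_1\delta$ about $\sigma$, and $Z_\sigma$ the closed ball of radius $r=c_1\delta/\Lambda$ about $y_\sigma$. By (5), distinct points of $S$ are at least a constant times $\delta$ apart. Also, $|\sigma-\tau|=O(\Lambda|y_\sigma-y_\tau|)$. Thus, for a small constant $c_1\in(0,1)$, each of the two families of balls is disjoint. Decreasing $c_1$ if necessary, (5) also gives

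$$|E(y)(y-x)|\ge\delta/2\quad\text{for }x\in X_\sigma,\ y\in Z_\tau,\ \tau\ne\sigma.\tag{10}$$

Put $c_2=\frac12(2n+4)^{-2}$ and $c_3=c_2/\sqrt n$, and define

$$\chi_\sigma(y)=\frac{c_1c_3\delta}{2\Delta}\Big(1-\frac{|y-y_\sigma|}{r}\Big)_+,$$

$$\lambda_i(y)=\big(1-\big||y|-2-2i\big|\big)_+\quad(0\le i\le n),\qquad\lambda_*(y)=\min\{1,(|y|-2n-3)_+\}.$$

At most one of $\lambda_0,\dots,\lambda_n,\lambda_*$ is nonzero at any point, and $\lambda_*=1$ on every $Z_\sigma$. Set

$$\begin{aligned}f^0(x,y)={}&\lambda_0(y)\langle y,y-x\rangle e\\&+\sum_{i=1}^n\lambda_i(y)\Big[(y_i-x_i)w-c_2\operatorname{dist}(y_i,S_i)\langle y,y-x\rangle e\Big]\\&+\lambda_*(y)\Big[E(y)(y-x)-\sum_{\tau\in S}\chi_\tau(y)(y_1-x_1)e\Big].\end{aligned}\tag{11}$$

Let $G^0$ be the gap function of $f^0$. If $|x|\ge3$, the response $y=2x/|x|$ gives $G^0(x)\ge2$. If $|x|<3$, then, since $n\ge2$, there is $y$ with $|y|=2+2i$ and $y_i=x_i$. This response gives $G^0(x)\ge c_2\operatorname{dist}(x_i,S_i)$. Because $S$ is a product, it follows that

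$$G^0(x)\ge c_3\min\{1,\operatorname{dist}(x,S)\}.\tag{12}$$

For $x\in X_\tau$, the response $y_\tau$ and (9) give $G^0(x)\ge c_1c_3\delta/(2\Delta)-O(|x-\tau|)$. Together with (12), this shows that $G^0\ge c_4\delta$ on $K$ for a constant $c_4>0$. We choose $\delta=2\varepsilon/c_4$, so that $G^0\ge2\varepsilon$.

*Step 2. Hiding a solution.* Let $g^\sigma$ be obtained from (11) by deleting $\chi_\sigma$. It differs from $f^0$ only for $y\in Z_\sigma$. For $g=f^0$ or $g=g^\sigma$, and for $y$ in any $Z_\tau$, (9) gives

$$\gamma(g(x,y))\le-|E(y)(y-x)|+c_1c_3\delta/2.\tag{13}$$

We claim that, for every $y\in K$,

$$\gamma(g^\sigma(\sigma,y))<0\quad\text{or}\quad g^\sigma(K,y)\subset W.\tag{14}$$

If $\lambda_0(y)>0$, then $\langle y,y-\sigma\rangle>0$, and the first alternative holds. If $\lambda_i(y)\operatorname{dist}(y_i,S_i)>0$ for some $i\ge1$, it holds because $|y_i-\sigma_i|\ge\operatorname{dist}(y_i,S_i)$ and $c_2\langle y,y-\sigma\rangle\le1/2$. If $\chi_\tau(y)>0$ for some $\tau\ne\sigma$, it holds by (10) and (13). In all other cases the second alternative holds.

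By (9) and (14), $\sigma$ solves the problem $g^\sigma$. This problem has the form in (i), with $U$ uniformly bounded. Hence it belongs to $\mathcal C$ after multiplication by a constant.

Now let $x\notin X_\sigma$ and $y\in Z_\sigma$. If $x$ lies in another ball $X_\tau$, the right side of (13) is negative. Otherwise, (12) gives $G^0(x)\ge c_1c_3\delta$. In both cases the right side of (13) is smaller than $G^0(x)$. Hence a gap query at $x\notin X_\sigma$ has the same answer for $g^\sigma$ as for $f^0$, and such an $x$ is not an $\varepsilon$-solution. A data query outside $Z_\sigma$ also has the same answer for both.

Fix the random choices of a method with $T$ queries, and run it on the answers of $f^0$. Each query, and the output, falls in the relevant ball of at most one $\sigma$. For all other $\sigma$, the run on $g^\sigma$ is identical and fails. The success probability, averaged over $\sigma$, is therefore at most $(T+1)/|S|$. Hence $T\ge|S|/2-1$, which proves (8) and (i).

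*Step 3. Strictness.* Put $\psi(y)=\max_{x\in K}\gamma(g^\sigma(x,y))\ge0$ and

$$f^\sigma(x,y)=g^\sigma(x,y)+\Delta^{-2}(\varepsilon-\psi(y))_+\langle y-\sigma,y-x\rangle e.$$

This has the same form and regularity as $g^\sigma$. Wherever the new term is nonzero, $\gamma(f^\sigma(x,y))\le\varepsilon$. It vanishes at all best responses of $g^\sigma$ to points outside $X_\sigma$. So the answers to gap queries outside $X_\sigma$ are unchanged, and the counting argument still applies.

In the second alternative of (14) we have $\psi(y)=0$. Consequently $f^\sigma(\sigma,y)\notin-C$ for every $y\ne\sigma$. If $x\ne\sigma$, take $y$ strictly between $\sigma$ and $x$ with $|y|<1$. Then $g^\sigma(\cdot,y)=0$ and $f^\sigma(x,y)\in-\operatorname{int}C$. Thus $\Omega=\{\sigma\}$, and conditions (i) and (iii) of [1, Theorem 10] hold.

Since $f^\sigma$ is continuous and $K$ is compact, $\Phi$ has closed graph and takes its values in a compact set. This gives condition (ii) of that theorem. Its conditions (iv) and (v) hold because $f^\sigma$ is continuous, bounded, and affine in $x$. □

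*Remark 8.* The hard problems are Minty vector variational inequalities [14]. Each of their $\varepsilon$-solutions is within $O(\varepsilon)$ of a solution, so the difficulty does not come from poor conditioning at accuracy $\varepsilon$. By Lemma 2(ii), the bound (8) also applies to finding a point of Lin's set $\Omega(\varepsilon e)$.

The upper bound needs two more lemmas. For $p=(i,j)$ with nonnegative integer coordinates, write $|p|=i+j$.

**Lemma 9.** *Let $L\ge1$ be an integer and $V\subset\{p:|p|<L\}$. For each $p\in V$, let an integer $z(p)\in[1,L-|p|]$ be given. A walk starts at $(0,0)$, moves from $p\in V$ to $p+(z(p),0)$ or $p+(0,z(p))$ with equal probabilities, and stops outside $V$. If $\pi(p)$ is the probability that it visits $p$, then*

$$\sum_{p\in V}\pi(p)^2\le\frac{5L}{\log(6L)}.$$

*Proof.* Put $\Psi(u)=|u|\log(6L/|u|)$ and $\Psi(0)=0$. This function increases on $[0,2L]$ and is at most $3L$. For $0\le v\le u$, the inequality $\log(1+t)\le t$ gives

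$$\Psi(u+v)+\Psi(u-v)\ge2\Psi(u)-2v.$$

Apply this to $(|u|,z)$ if $z\le|u|$, and to $(z,|u|)$ otherwise. We obtain

$$\tfrac12\big(\Psi(u+z)+\Psi(u-z)\big)\ge\Psi(u)-z\quad\text{for }|u|\le2L,\ 1\le z\le L.\tag{15}$$

Run two independent walks $(i,j)$ and $(i',j')$. At each turn move one of them, choosing among the unstopped walks one with the least coordinate sum. If both visit $p\in V$, then at some turn both stand at $p$. The expected number of such meetings is thus $\sum_V\pi(p)^2$.

A move of length $z$ changes $u=(i-j)-(i'-j')$ by $\pm z$ with equal probabilities. At a meeting $u=0$, so the next move raises $\Psi(u)$ by at least $\Psi(1)=\log(6L)$. At every other move use (15). The lengths of all moves add up to at most $2L$. Hence $\log(6L)\sum_V\pi(p)^2-2L\le3L$. □

The next lemma is the high-low inequality. For a function $\psi$ on $\mathbb R$, put $\psi_w(t)=w^{-1}\psi(t/w)$.

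**Lemma 10.** *Let $\psi$ be smooth and compactly supported with $\int\psi=0$, and let $w\le1$ be a power of $2$. Let $\mu$ and $\nu$ be finite positive measures on $[0,1)^2$ and $[0,1)\times\mathbb R$. Suppose that they give mass at most $m_\mu$ and $m_\nu$, respectively, to each square of the grid of side $w$. Then*

$$\Big|\iint\psi_w(h-b-sa)\,d\mu(a,h)\,d\nu(s,b)\Big|\le c_\psi w^{-3/2}\big(m_\mu m_\nu\|\mu\|\|\nu\|\big)^{1/2}.$$

*Proof.* Put $F(a,h)=\int\psi_w(h-b-sa)\,d\nu$. Fix a smooth compactly supported $\zeta\ge0$ with $\zeta=1$ on $[0,1]$. The autocorrelation $\Gamma$ of $\psi$ is the second derivative of a compactly supported function, because $\int\psi=0$. We have

$$\iint\zeta(a)F^2\,da\,dh=\iint\Big[\int\zeta(a)\,\Gamma_w\big(b-b'+(s-s')a\big)\,da\Big]d\nu(s,b)\,d\nu(s',b').$$

The bracket vanishes unless $|b-b'|=O(w+|s-s'|)$. It is $O(w^{-1}(1+|s-s'|/w)^{-3})$, by two integrations by parts when $|s-s'|\ge w$. For fixed $(s,b)$, the contributing points with $jw\le|s-s'|<(j+1)w$ lie in $O(j+1)$ grid squares. Summing over $j$ gives

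$$\iint_{[0,1]^2}F^2=O(w^{-1}m_\nu\|\nu\|).$$

The same bound holds for $wF_a$, $wF_h$, and $w^2F_{ah}$. Indeed, up to sign they have the form of $F$, with $\psi$ replaced by a derivative and $\nu$ by $\nu$ or $s\nu\le\nu$.

On each grid square $Q$, the one-dimensional Sobolev inequality, applied in each variable, gives

$$\sup_QF^2\le cw^{-2}\iint_Q\big(F^2+w^2F_a^2+w^2F_h^2+w^4F_{ah}^2\big).$$

Thus $\int F^2d\mu=O(w^{-3}m_\mu m_\nu\|\nu\|)$. The Cauchy–Schwarz inequality completes the proof. □

We now prove the incidence theorem for rays.

**Theorem 11.** *For every $\eta>0$ there is $c>0$ with the following property. Let $0<\delta\le1$, let $P$ be a $\delta$-separated subset of the unit disc, and let a ray $\rho_x$ start at each $x\in P$. Then*

$$\#\{(x,x')\in P^2:\operatorname{dist}(x',\rho_x)\le\delta\}\ge c\,\delta^{3/2+\eta}|P|^2.\tag{16}$$

*Proof.* The diagonal contributes $|P|\ge c\delta^2|P|^2$ pairs, so we may assume $\eta<1/2$. Suppose that, along a sequence of configurations, the left side of (16) is $o(\delta^{3/2+\eta}|P|^2)$. Then $\delta\to0$. Fix integers $R\ge7/\eta$ and $L>R$ with

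$$RL\sqrt{5/\log(6L)}+R\le\eta L/4.\tag{17}$$

Let $B$ be the least power of $2$ such that $\delta_1=B^{-L}\le\delta/7$. Write $u\lessapprox v$ for $u\le B^{o(1)}v$, and $u\approx v$ if this holds in both directions.

Keep at least a quarter of the points and rotate, so that every ray has direction $(1,s)$ with $|s|\le1$. Encode the ray from $(a,h)$ by $\omega=(a,h,s)$, and put

$$D(\omega,\omega')=h'-h-s(a'-a).$$

Let $\mathcal I$ be the number of pairs with $a'\ge a-\delta_1$ and $|D|\le5\delta_1$. All of them are counted in (16). It therefore suffices to prove that

$$\mathcal I\gtrapprox|P|^2B^{-(3/2+3\eta/4)L}.\tag{18}$$

*Step 1. Uniform cells.* For $i+j\le L$, let $\mathcal P(i,j)$ be the partition of the triples according to

$$\lfloor B^ia\rfloor,\qquad s_0=B^{-j}\lfloor B^js\rfloor,\qquad\lfloor B^{i+j}(h-s_0a)\rfloor.$$

Let $\mathcal Q(i,j)$ be its refinement according to $\lfloor B^{j+R}s\rfloor$.

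Let $J_0$ be the number of these partitions, $N_0$ the number of triples, and $\Lambda=(1+\log_2N_0)^{J_0}\approx1$. Choose at least $N_0/\Lambda$ triples such that, for each $l$, their original cells in the $l$th partition have sizes in one interval $[t_l,2t_l)$. They meet at most $N_0/t_l$ cells of that partition. Repeatedly empty any such cell that has fewer than $t_l/(2J_0\Lambda)$ remaining triples. At most $N_0/(2\Lambda)$ triples are lost. We are left with $\approx|P|$ triples, and within each partition all nonempty cells have the same size up to a factor $B^{o(1)}$.

After passing to a subsequence, there are fixed numbers $g(i,j)$ and $\theta(i,j)$ such that the nonempty cells of $\mathcal P(i,j)$ and $\mathcal Q(i,j)$ have sizes

$$\approx|P|B^{-g(i,j)}\quad\text{and}\quad\approx|P|B^{-g(i,j)-\theta(i,j)},$$

respectively. Each nonempty cell of $\mathcal P(i,j)$ thus uses $\approx B^{\theta(i,j)}$ slope intervals of length $B^{-j-R}$, and $0\le\theta\le R$. Since $\mathcal P(i+1,j)$ refines $\mathcal P(i,j)$, the function $\theta$ is nonincreasing in $i$.

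A cell of $\mathcal P(i,j)$ meets $O(B^2)$ cells of $\mathcal P(i+1,j)$ and $O(B^2)$ cells of $\mathcal P(i,j+1)$. Therefore

$$g(0,0)=0,\qquad g(i+1,j)\le g(i,j)+2,\qquad g(i,j+1)\le g(i,j)+2.\tag{19}$$

*Step 2. Choice of a scale.* Call $p=(i,j)$ *unstable* if $|p|\le L-R$ and $\theta(i,j)-\theta(i+R,j)>1$. For fixed $j$, these differences are nonnegative and add up to at most $R^2$. Hence there are at most $R^2L$ unstable points.

Call $p$ *final* if $|p|>L-R$, or if $p$ is not unstable and

$$g(i+z,j)+g(i,j+z)-2g(i,j)>(3+\eta)z\tag{20}$$

for all integers $z\in[R,L-|p|]$.

Apply Lemma 9 with $V$ the set of nonfinal points. At an unstable point take $z(p)=1$. At any other nonfinal point take a $z$ for which (20) fails. The expected increment of $g(p)-(3+\eta)|p|/2$ is at most $1$ at an unstable point, by (19), and is nonpositive elsewhere. By Lemma 9 and the Cauchy–Schwarz inequality, the expected number of unstable points visited is at most $RL\sqrt{5/\log(6L)}$. By (17), there is therefore a final point $p=(i,j)$ with

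$$g(p)+R\le\tfrac12(3+\eta)|p|+\eta L/4.$$

Put $Z=L-|p|$. To obtain (18), it now suffices to show that

$$\mathcal I\gtrapprox|P|^2B^{-g(p)-Z-R}.\tag{21}$$

If $Z<R$, consider the pairs in a common cell of $\mathcal P(i+Z,j)$. They satisfy $|D|\le2\delta_1$, and at least half of them satisfy $a'\ge a$. Thus $\mathcal I\gtrapprox|P|^2B^{-g(p)-2Z}$ by (19), and (21) follows.

Suppose from now on that $Z\ge R$. Fix a nonempty cell of $\mathcal P(i,j)$, and replace $(a,h,s)$ on it by the fractional parts of

$$B^ia,\qquad B^{i+j}(h-s_0a),\qquad B^js.$$

The new triples lie in $[0,1)^3$, and $D$ is multiplied by $B^{i+j}$. In these coordinates, write $a\preceq a'$ if $\lfloor a/\delta_1\rfloor\le\lfloor a'/\delta_1\rfloor$. This implies $a'\ge a-\delta_1$ in the original coordinates.

Choose a smooth $\varphi$ with $0\le\varphi\le1$, equal to $1$ on $[-4,4]$ and supported in $[-5,5]$. For independent uniform elements $\omega,\omega'$ of the cell, put

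$$J(w)=\mathbb E\big[\mathbf 1_{a\preceq a'}\,\varphi_w(D(\omega,\omega'))\big].$$

*Step 3. The initial estimate.* Put $w=B^{-R}$, $t=g(i+R,j)-g(p)$, $\theta=\theta(p)$, and $\theta'=\theta(i+R,j)$. Then $\theta-\theta'\le1$. Moreover, (19) and (20) give $t>(1+\eta)R\ge R+7$.

The grid squares of side $w$ in the variables $(a,h)$ are the cells of $\mathcal P(i+R,j)$ inside our cell. Each occupied square has probability $\approx B^{-t}$. Call a cell of $\mathcal Q(i+R,j)$ a *flag*. It consists of a square and a slope interval of length $w$. There are $F\approx B^{t+\theta'}$ occupied flags, each of probability $\approx1/F$.

Classify a flag with lower corner $(a_1,h_1,s_1)$ by $s_1$ and $\lfloor(h_1-s_1a_1)/w\rfloor$. There are $\lessapprox B^{\theta+R}$ classes, which is $o(F)$. Distinct flags in one class have distinct $a_1$. By the Cauchy–Schwarz inequality, there are $\gtrapprox F^2B^{-\theta-R}$ pairs of flags in a common class with $a_1<a_1'$.

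For such a pair, take $\omega$ in the first flag and $\omega'$ anywhere in the square of the second. Then $a<a'$ and $|D|\le4w$. Different pairs of flags give disjoint sets of $(\omega,\omega')$, since the second flag is determined by its square and the slope interval of the first. Hence

$$J(B^{-R})\gtrapprox B^R\cdot F^2B^{-\theta-R}\cdot F^{-1}B^{-t}\approx B^{\theta'-\theta}\ge B^{-1}.\tag{22}$$

*Step 4. Passage to the finest scale.* Let $\mu$ be the law of $(a,h)$, and $\nu$ the law of $(s,b)$, where $b=h-sa$. Then $D=h'-b-sa'$.

Let $R\le z<Z$ be an integer, and consider the grids of side $B^{-z}$. A square in $(a,h)$ is a cell of $\mathcal P(i+z,j)$. On a square in $(s,b)$ with lower slope $s_1$, the quantity $h-s_1a=b+(s-s_1)a$ varies by at most $2B^{-z}$. So such a square meets at most three cells of $\mathcal P(i,j+z)$. By (20), the largest masses of squares satisfy

$$m_\mu m_\nu\lessapprox B^{-(3+\eta)z},\tag{23}$$

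and the same holds for all finer dyadic grids.

To handle the order restriction, write

$$\mathbf 1_{a\preceq a'}=\sum_{|I|=\delta_1}\mathbf 1_I(a)\mathbf 1_I(a')+\sum_{\delta_1<|I|\le1}\mathbf 1_{I^-}(a)\mathbf 1_{I^+}(a').$$

Here $I$ runs over the dyadic subintervals of $[0,1)$, and $I^-,I^+$ are the left and right halves of $I$. Each term gives a pair of measures $\mu_I\le\mu$ and $\nu_I\le\nu$. For the intervals of a fixed length, $\sum_I(\|\mu_I\|\|\nu_I\|)^{1/2}\le1$, and there are $O(\log B)$ lengths.

Apply Lemma 10 to each term, with $\psi(u)=2\varphi(2u)-\varphi(u)$. For dyadic $w\in(B^{-z-1},B^{-z}]$, (23) gives

$$|J(w/2)-J(w)|\lessapprox B^{3(z+1)/2}B^{-(3+\eta)z/2}\le B^{(3-\eta R)/2}\le B^{-2}.$$

Summing over the $O(\log B)$ dyadic scales and using (22), we find $J(B^{-Z})\gtrapprox B^{-1}$. Thus a proportion $\gtrapprox B^{-Z-1}$ of the pairs in our cell is counted by $\mathcal I$.

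All estimates are uniform over the $\approx B^{g(p)}$ nonempty cells. Summing over them gives $\mathcal I\gtrapprox|P|^2B^{-g(p)-Z-1}$, which proves (21). □

Theorem 11 yields a cutting method.

**Theorem 12.** *Let $\eta>0$ and $f\in\mathcal C$.*

*(i) If $n=2$, a deterministic method finds an $\varepsilon$-solution with $O(\varepsilon^{-3/2-\eta})$ gap queries. At a point $x$ that is not an $\varepsilon$-solution, it needs only one $y$ with $d(x,y)>\varepsilon$.*

*(ii) If $n\ge3$, $m=2$, and $f$ is single-valued, a deterministic method finds one with $O(\varepsilon^{-n+1/2-\eta})$ gap queries.*

*The implied constants depend only on $K$ and $\eta$.*

*Proof.* Choose at each point a ray with the fewest points in its $\delta$-neighborhood, and apply Theorem 11 after scaling. This gives the following fact.

(∗) Every nonempty $\delta$-separated subset $P$ of a fixed planar disc contains a point such that *every* ray from it has at least $c\delta^{3/2+\eta/2}|P|$ points of $P$ within distance $\delta$.

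Put $\delta=\varepsilon/2$, and start with a maximal $\delta$-separated set $P\subset K$. Some $x^*\in P$ is within $\delta$ of a solution.

(i) Query the point $x$ given by (∗), and stop if $G(x)\le\varepsilon$. Otherwise take $y$ with $d(x,y)>\varepsilon$, and delete all $x'\in P$ with $\operatorname{dist}(x,[y,x'])\le\delta$. By Proposition 4, $x^*$ is never deleted. On the other hand, $y\ne x$, and every point within $\delta$ of the ray $\{x+t(x-y):t\ge0\}$ is deleted.

Each unsuccessful query thus removes a proportion at least $c\delta^{3/2+\eta/2}$ of $P$. Since $P$ never becomes empty, the method stops after $O(\delta^{-3/2-\eta/2}\log(1/\delta))$ queries.

(ii) In a suitable basis, $C=\mathbb R^2_+$ and $e=(1,1)$. Divide the space of the last $n-2$ coordinates into cubes of diameter $\delta/2$. One cube carries a subset $P'\subset P$ with $|P'|\ge c\delta^{n-2}|P|$. The projections of the points of $P'$ to the first two coordinates are $\delta/2$-separated. Query the point $x\in P'$ whose projection is given by (∗), applied with $\delta/2$.

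If $G(x)>\varepsilon$, take a best response $y$ and delete all $x'\in P$ with $d(x',y)>\delta$. By Lemma 2(i), $x^*$ survives.

The two components of $f(\cdot,y)$ are concave and $1$-Lipschitz, so they have supergradients $u_1,u_2$ at $x$ of norm at most $1$. The plane of the first two coordinates contains a unit vector $v$ with $\langle u_1,v\rangle\le0$ and $\langle u_2,v\rangle\le0$. Hence $d(x',y)>\delta$ for all $x'\in K$ within $\delta$ of the ray $x+\mathbb R_+v$. By (∗), a proportion at least $c\delta^{n-1/2+\eta/2}$ of $P$ is deleted, and we conclude as in (i). □

Combining Example 5 with Theorems 7 and 12, we obtain our final result.

**Corollary 13.** *Fix $K$, $Y$, $C$, and $e$, and let $\varepsilon\to0$.*

*(i) If $n=2$ and $m\ge2$, then $N(\varepsilon)=\varepsilon^{-3/2+o(1)}$. The same holds if only deterministic methods are allowed.*

*(ii) If $m\ge n\ge3$, then*

$$\varepsilon^{-(n-2^{1-n})+o(1)}\le N(\varepsilon)\le O(\varepsilon^{-n}).$$

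*(iii) If $m=2$ and $n\ge3$, the complexity of the single-valued problems in $\mathcal C$ lies between $\varepsilon^{-(n+1)/2+o(1)}$ and $\varepsilon^{-(n-1/2)+o(1)}$.*

The exact exponent for $n\ge3$ and $m\ge2$ is not determined here. The upper bounds concern the $\varepsilon$-solutions of Definition 1; we do not claim them for the smaller sets $\Omega(\varepsilon e)$.
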